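# Constant-Factor Approximations for Gini Equality and Welfare in Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocation of indivisible goods with little inequality is useful only if its welfare is also good. We show how to approximate the whole trade-off between the Gini index and utilitarian welfare. With additive utilities, we compute in polynomial time a list of allocations that covers every allocation in the following sense: some listed allocation has at least as much welfare and at least 0.73 times as much equality, where equality is one minus the Gini index. This gives a 0.73-approximation for Sen's welfare function, the mean utility times the equality. We also give randomized constant-factor approximations for Sen's welfare with submodular utilities and, using demand queries, with subadditive utilities. Finally, unless P = NP, there is no polynomial-time approximation scheme with additive utilities, and the utilitarian ratio $1-1/e$ cannot be reached with submodular utilities.

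## 1 Introduction

The Gini index is the standard measure of economic inequality. Aleksandrov, Ge and Walsh [2018] proposed it as a criterion for dividing indivisible items, and met two obstacles. First, the index cannot be used alone, as a perfectly equal allocation may leave everyone badly off. Second, minimizing it is NP-hard. They therefore turned to a greedy mechanism, whose loss in welfare is unbounded. We ask whether a polynomial-time algorithm can guarantee equality and welfare together.

It is NP-hard to decide whether a Gini index of zero is achievable, so the index itself has no multiplicative approximation. We approximate the *equality* $1-\mathrm{Gini}$ instead. This is the factor by which Sen [1976] discounts mean income to account for inequality. For Nash welfare, the other classical compromise between equality and efficiency, constant ratios are known with additive, submodular and subadditive utilities [Cole and Gkatzelis, 2015; Li and Vondrák, 2021; Dobzinski *et al.*, 2024]. For Sen's welfare with $n$ agents, the best worst-case ratio we know of is of order $1/n$, even with additive utilities [Nguyen and Weng, 2018].

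*Our results:* Fix $\epsilon>0$. With additive utilities, we compute in deterministic polynomial time a list of allocations such that, for every allocation $A^*$, some listed $A$ satisfies
$$W(A)\ge W(A^*)\qquad\text{and}\qquad 1-\mathrm{Gini}(A)\ge(0.7308\ldots-\epsilon)\,(1-\mathrm{Gini}(A^*)).$$
Here $W$ is the utilitarian welfare (Theorem 1). For example, if a perfectly equal allocation exists, we match its welfare with a Gini index of at most 0.27. The constant is exactly the integrality gap of our relaxation. The method also covers the single-parameter Gini indices of any fixed integer order, and the Hoover index up to an additive error (Theorem 2).

For Sen's welfare, randomized algorithms achieve the ratio $(1-1/e)^2-\epsilon$ with submodular utilities, and $1/16-\epsilon$ with subadditive utilities and demand queries (Theorems 3 and 4). Unless P = NP, a constant loss is necessary with additive utilities, and the best ratio with submodular utilities is strictly below $1-1/e$ (Theorems 5 and 6).

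## 2 Formal background

There are $n\ge2$ agents and $m$ items. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of the items. Each agent $i$ has a monotone utility function $u_i$ with $u_i(\emptyset)=0$. It is *additive* if $u_i(B)=\sum_{j\in B}u_{ij}$ for rationals $u_{ij}\ge0$. It is *submodular* if $u_i(B\cup C)+u_i(B\cap C)\le u_i(B)+u_i(C)$, and *subadditive* if $u_i(B\cup C)\le u_i(B)+u_i(C)$, for all $B,C$. Utilities are additive unless we say otherwise.

The *utilitarian welfare* is $W(A)=\sum_i u_i(A_i)$. The *Gini index* and the *Sen welfare* are
$$\mathrm{Gini}(A)=\frac{\sum_{i,i'}|u_i(A_i)-u_{i'}(A_{i'})|}{2nW(A)},\qquad \mathrm{Sen}(A)=\frac{W(A)}{n}\,(1-\mathrm{Gini}(A)).$$
As $\min(a,b)=(a+b-|a-b|)/2$, the Sen welfare is the expected utility of the poorer of two agents drawn independently and uniformly.

More generally, for an integer $k\ge2$, let $\mathrm{Sen}_k(A)$ be the expected utility of the poorest of $k$ such agents. The *Gini index of order $k$* is $\mathrm{Gini}_k(A)=1-n\,\mathrm{Sen}_k(A)/W(A)$ [Donaldson and Weymark, 1980; Yitzhaki, 1983]. We set these indices to 1 when $W(A)=0$. Throughout, $k$ is a constant, and $k=2$ gives the usual index.

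For a vector $v\in\mathbb R_{\ge0}^n$, let $N_v(t)=|\{i:v_i>t\}|$. We write $N_A$ when $v$ is the utility vector of $A$, and $\|\cdot\|$ for the $L^k$ norm on $[0,\infty)$. All $k$ random agents have utility above $t$ with probability $(N_A(t)/n)^k$. Since $N_A$ takes integer values,
$$n^k\,\mathrm{Sen}_k(A)=\|N_A\|^k\ \ge\ \int_0^\infty N_A(t)\,dt=W(A).\tag{1}$$

## 3 A motivating example

A food bank has three pallets for three families.

| | rice | milk | fruit |
|---|---|---|---|
| Ann | 7 | 8 | 1 |
| Ben | 1 | 6 | 2 |
| Cem | 2 | 1 | 5 |

Giving each family its worst pallet yields Gini index 0 and welfare 3. Maximizing welfare yields Gini index $1/2$ and welfare 20, and Ben gets nothing. Giving rice to Ann, milk to Ben and fruit to Cem yields Gini index $2/27$ and welfare 18. A planner needs to see such intermediate options.

Familiar objectives are poor substitutes for Sen welfare. Suppose there are $n$ items, each worth 2 to one agent and 1 to everyone else. The utilitarian optimum has Sen welfare $2/n$, although 1 is achievable.

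Next suppose that $r$ agents each value only their own pile of $r+1$ items, at 1 per item, and that $r^2$ further agents value every item at a tiny positive amount. Maximizing the minimum or the product of the utilities gives everyone one item, so $n^2\,\mathrm{Sen}$ is about $r^2$. Handing out the piles gives $r^2(r+1)$. The loss is a factor of about $\sqrt n$.

Treating the items as divisible is also misleading. A single item that everyone values equally can then be shared with Gini index 0, whereas every allocation has index $1-1/n$.

## 4 Guessing the distribution of utilities

Sen welfare is a concave function of the utilities. By (1), however, it is a *convex* function of $N_A$, so its tangents are lower bounds. We first show that polynomially many tangents suffice. Let $\eta\in(0,\frac1{k+2})$ be a fixed rational.

**Lemma 1.** *With subadditive utilities, we can list in polynomial time pairs $(T,Q)$, where $T>0$ and $Q\ge0$ is a nonincreasing step function of bounded support, such that every allocation $A^*$ with $W(A^*)>0$ has a pair with*
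$$W(A^*)\le T\le(1+\eta)W(A^*),\qquad Q\le N_{A^*},\qquad \|Q\|^k\ge(1-(k+2)\eta)\,\|N_{A^*}\|^k.$$

**Proof.** The welfare $W(A^*)$ lies between $u_i(\{j\})$ and $m\,u_i(\{j\})$ for some $i,j$. Hence one of polynomially many powers of $1+\eta$ serves as $T$.

Let $t_\ell=T(1+\eta)^{-\ell}$ for $0\le\ell\le M$, where $M$ is least with $t_M\le\eta T/(2n^k)$. Round each utility in $A^*$ down to the nearest $t_\ell$, or to 0 if it is below $t_M$. Call the resulting vector $v$. Let $Q$ be $N_v$ with each positive value rounded down to a power of $1+\eta$.

Then $Q\le N_{A^*}$, and $N_{A^*}(t)\le(1+\eta)\,Q(t/(1+\eta))$ for $t\ge t_M$. Therefore
$$\|N_{A^*}\|^k\le n^kt_M+(1+\eta)^{k+1}\|Q\|^k.$$
By (1), $n^kt_M\le\eta W(A^*)\le\eta\|N_{A^*}\|^k$. The bound on $\|Q\|$ follows.

Given $T$, the function $Q$ is a monotone sequence of length $M+1$ over a set of $M'=O(1+\eta^{-1}\log n)$ values. There are at most $2^{M+M'+1}=(n/\eta)^{O(k/\eta)}$ such sequences, and we list them all. ⋄

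We say that such a pair *fits* $A^*$. Each $Q$ defines a concave nondecreasing function
$$g(y)=\int_0^yQ(t)^{k-1}\,dt=\sum_{\ell=0}^M\beta_\ell\min(y,t_\ell),\qquad\text{where all }\beta_\ell\ge0.$$

**Lemma 2.** *Suppose $(T,Q)$ fits $A^*$. Then $\sum_ig(u_i(A_i^*))\ge\|Q\|^k$. Moreover, if a bounded random vector $Y\ge0$ satisfies $\sum_i\mathbb E\,g(Y_i)\ge\alpha\|Q\|^k$, then $\|\mathbb E N_Y\|\ge\alpha\|Q\|$.*

**Proof.** Every vector $v$ has $\sum_ig(v_i)=\int Q^{k-1}N_v$. The first claim follows from $N_{A^*}\ge Q$. The second follows from Hölder's inequality, $\int Q^{k-1}\,\mathbb EN_Y\le\|Q\|^{k-1}\|\mathbb EN_Y\|$. ⋄

## 5 Rounding without loss of welfare

A *fractional allocation* is a matrix $x\ge0$ with $\sum_ix_{ij}=1$ for each item $j$. Its welfare is $W(x)=\sum_{i,j}x_{ij}u_{ij}$.

We use the slots of Shmoys and Tardos [1993]. Add $(n-1)m$ worthless items, and share them so that each agent holds a total amount $m$. Lay the items of agent $i$ along $[0,m)$ in nonincreasing order of utility, with item $j$ taking an interval of length $x_{ij}$. The unit intervals $[0,1),\dots,[m-1,m)$ are the *slots* of $i$. Let $y_{sj}$ be the length of item $j$ inside slot $s$. The matrix $y$ is doubly stochastic.

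A *random filling* puts exactly one item in each slot, so that slot $s$ holds item $j$ with probability $y_{sj}$. The slots may be dependent, and an item may appear more than once. We write $U_i$ for the sum of the utilities to $i$ of the items in the slots of $i$.

The usual rounding preserves welfare in expectation. We need to preserve it in every outcome.

**Lemma 3.** *Suppose $x_{ij}\in\{0,1\}$ whenever $u_{ij}>\delta$. In polynomial time we can compute a random filling with polynomially many outcomes, and an allocation $A$ for each outcome, such that always*
$$W(x)\le W(A)\le W(x)+2\delta\qquad\text{and}\qquad\|N_A\|\ge\|N_U\|-2\delta^{1/k}.$$

**Proof.** Let $P$ be the polytope of doubly stochastic matrices whose support is contained in that of $y$. Its vertices are perfect matchings of slots to items, and adjacent vertices differ on one alternating cycle. Let $H$ be the set of matrices with welfare $W(x)$.

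Write $y$ as a convex combination of polynomially many vertices of $P\cap H$ [Grötschel *et al.*, 1988], and draw one accordingly. It suffices to construct a filling whose probabilities are those of the drawn vertex. If this vertex is a matching, we use it for both the filling and $A$.

Otherwise the vertex is $(1-\lambda)M_0+\lambda M_1$, where $0<\lambda<1$ and $M_0,M_1$ are adjacent matchings. We may assume that the welfare of $M_1$ exceeds that of $M_0$ by $\Delta>0$. Thus $W(x)$ exceeds the welfare of $M_0$ by $\lambda\Delta$. Outside their alternating cycle we follow the two matchings.

Number the slots and items of the cycle modulo $L$, so that item $r$ is in slot $r$ under $M_1$ and in slot $r+1$ under $M_0$. Let $d_r$ be the change in welfare when item $r$ moves from slot $r+1$ to slot $r$.

An item worth more than $\delta$ to an agent who holds some of it is held entirely. Such items come first in that agent's order, so each occupies a whole slot and is not on the cycle. All utilities on the cycle therefore lie in $[0,\delta]$, and $|d_r|\le\delta$.

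Extend $d_r$ periodically to all integers. Define $s_0=0$ and $s_r-s_{r-1}=d_r$, so that $s_{r+L}=s_r+\Delta$. Draw $\theta$ uniformly from $[0,\Delta)$. Let $a$ be the least integer with $s_a\ge\theta$, and $b$ the least with $s_b\ge\theta+\lambda\Delta$. Then $a\le b\le a+L$. Reading indices modulo $L$, we make two choices.

- In the filling, slots $a,\dots,b-1$ follow $M_1$ and the other slots follow $M_0$.
- In $A$, items $a,\dots,b$ follow $M_1$ and the other items follow $M_0$. Each item goes to the owner of its slot.

We first check the probabilities. Let $\sigma_r=\max_{r'\le r}s_{r'}$. We have $a\le r<b$ exactly when $\theta\le\sigma_r<\theta+\lambda\Delta$. Since $\sigma_{r+L}=\sigma_r+\Delta$, each slot of the cycle follows $M_1$ with probability $\lambda$. There are $O(L)$ different outcomes.

We next check the welfare. If $b-a<L$, the welfare of $A$ exceeds that of $M_0$ by $s_b-s_{a-1}$. If $b-a=L$, the excess is $\Delta=s_b-s_a$. By the choice of $a$ and $b$, the excess lies in $[\lambda\Delta,\lambda\Delta+2\delta]$ in both cases.

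Finally, every slot except possibly $b$ and $b+1$ receives in $A$ the item that it holds in the filling. Lowering one utility by at most $\delta$ subtracts from $N_U$ the indicator of an interval of length at most $\delta$. This indicator has norm at most $\delta^{1/k}$. The triangle inequality completes the proof. ⋄

## 6 The price of rounding

Call a random variable *narrow* if its law is a mixture of laws that each have mean 1 and are supported on an interval of length 1. Let
$$c_k=\inf\ \mathbb E\min(\xi_1,\dots,\xi_k),$$
where the $\xi_\ell$ are independent copies of a narrow variable. We show that this constant bounds the loss from rounding, however unequal the agents are.

For a fractional allocation $x$, let $F_i(t)=\sum_jx_{ij}\min(u_{ij},t)$. If $x$ is an allocation $A$, then
$$\min(t,F_i(t))=\min(t,u_i(A_i)).\tag{2}$$

**Lemma 4.** *For every fractional allocation $x$ and every random filling, there is a bounded random vector $Y\ge0$ such that $\mathbb E\min(Y_i,t)=\min(t,F_i(t))$ for all $i$ and $t\ge0$, and*
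$$\mathbb E\,\|N_U\|^k\ \ge\ c_k\,\|\mathbb EN_Y\|^k.$$

**Proof.** The function $F_i$ is concave, continuous and bounded, with $F_i(0)=0$. Let $h_i$ be the largest $t$ with $F_i(t)\ge t$. Then $F_i(t)\ge t$ on $[0,h_i]$, with equality at $h_i$, and $F_i(t)<t$ beyond $h_i$.

The right derivative of $F_i$ at $h_i$ is thus at most 1. It equals $\sum_{j:u_{ij}>h_i}x_{ij}$. So items worth more than $h_i$ to $i$ occur only in the first slot of $i$.

Let $X_{i1},\dots,X_{im}$ be the utilities in the slots of $i$, and put
$$Y_i=\max(h_i,X_{i1}),\qquad C_i=\sum_{r=1}^m\min(X_{ir},h_i).$$
Then $U_i=C_i+Y_i-h_i$. We have $\Pr[Y_i>t]=1$ for $t<h_i$. For $t\ge h_i$, this probability is the right derivative of $F_i$ at $t$. Integrating gives the formula for $\mathbb E\min(Y_i,t)$.

The mean of $C_i$ is $F_i(h_i)=h_i$. As the items are sorted, the terms of $C_i$ range over subintervals of $[0,h_i]$ with disjoint interiors. Hence $C_i$ is supported on an interval of length $h_i$.

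We now cut $U_i$ into layers:
$$U_i=\int_0^\infty\zeta_i(t)\,dt,\qquad\zeta_i(t)=\begin{cases}C_i/h_i&\text{if }t<h_i,\\ 1&\text{if }h_i\le t<Y_i,\\ 0&\text{if }t\ge Y_i.\end{cases}\tag{3}$$
Draw a uniform agent $I$ independently of the filling. Fix $t$, and condition on the event $Y_I>t$, which has probability $\mathbb EN_Y(t)/n$. For an agent with $h_i>t$ this event is certain, so $\zeta_i(t)=C_i/h_i$ keeps its law. For any other agent the event forces $\zeta_i(t)=1$. Thus $\zeta_I(t)$ is conditionally narrow.

Take $k$ independent copies of the agent and the filling, marked by superscripts. Then
$$\mathbb E\min_\ell U_I^{(\ell)}\ \ge\ \int_0^\infty\mathbb E\min_\ell\zeta_I^{(\ell)}(t)\,dt\ \ge\ c_k\int_0^\infty\Big(\frac{\mathbb EN_Y(t)}n\Big)^kdt.$$
The left side equals $\|\mathbb EN_U\|^k/n^k$. By Jensen's inequality, this is at most $\mathbb E\|N_U\|^k/n^k$. ⋄

For the usual Gini index we can determine the constant exactly.

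**Lemma 5.** *Let $z=0.4673\ldots$ be the positive solution of $z+(1+z^2)\arctan z=1$. Then*
$$c_2=1-\frac{(1+z)^2}{8}=0.7308\ldots$$
*For every $k\ge2$, we have $c_k\ge1/(k+1)$.*

**Proof.** For $d\in[-1,1]$, let $Z_d$ equal $(1+d)/2$ with probability $(1-d)/2$, and $-(1-d)/2$ otherwise. It has mean zero.

Let $\rho(d)=(1+z^2)/(1+d^2)^2$ on $[-z,z]$, and $\rho=0$ elsewhere. The equation for $z$ says that $\rho$ is a probability density. Let $V$ be the mixture of the $Z_d$ with density $\rho$. Then $V$ is symmetric, and $R=2|V|-1$ has density $(1-s)\rho(s)$. In particular,
$$\mathbb ER=-\int s^2\rho(s)\,ds=1-2(1+z^2)\arctan z=2z-1.$$

Symmetry gives $\mathbb E|w-V|=\mathbb E\max(|w|,|V|)$ for every real $w$. Put $K(d)=\mathbb E\max(d,R)$. For independent $Z_d$ and $V$,
$$\mathbb E|Z_d-V|=\tfrac12+\tfrac14\psi(d),\qquad\text{where }\psi(d)=(1-d)K(d)+(1+d)K(-d).$$
The function $\psi$ is even and continuously differentiable. For $|d|\ne z$ we have $K''(d)=(1-d)\rho(d)$, and so
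$$\psi''(d)=2(1+d^2)\rho(d)-2\big(K'(d)+K'(-d)\big).$$
On $[-z,z]$, the functions $K'(d)+K'(-d)$ and $(1+d^2)\rho(d)$ agree, since both have derivative $-2d\rho(d)$ and both equal 1 at $z$. Hence $\psi''=0$ inside this interval, while $\psi''=-2$ outside it.

It follows that $\psi$ attains its maximum throughout $[-z,z]$. The maximum is
$$\psi(z)=(1-z)z+(1+z)\,\mathbb ER=z^2+2z-1.$$
Therefore $\mathbb E|Z_d-V|\le(1+z)^2/4$ for all $d$, and $\mathbb E|V-V'|=(1+z)^2/4$ for an independent copy $V'$.

Now let $1+Z$ be narrow and independent of $V$. Among laws with mean zero on a given interval, the law on the two endpoints maximizes the mean of every convex function. So $\mathbb E|Z-V|\le(1+z)^2/4$ as well.

Let $Z'$ be an independent copy of $Z$. If $\Phi_Z$ and $\Phi_V$ are the distribution functions, the classical energy identity gives
$$2\,\mathbb E|Z-V|-\mathbb E|Z-Z'|-\mathbb E|V-V'|=2\int(\Phi_Z-\Phi_V)^2\ge0.$$
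Thus $\mathbb E|Z-Z'|\le(1+z)^2/4$, with equality when $Z$ has the law of $V$. Since $\mathbb E\min(1+Z,1+Z')=1-\frac12\mathbb E|Z-Z'|$, this determines $c_2$.

For general $k$, let $\xi$ have mean 1 and be supported on an interval of length 1. Let $p=\Pr[\xi\le s]$, where $0\le s<1$. If $p>0$, then $\xi\le s+1$ always, and so $1\le ps+(1-p)(s+1)$. Hence $p\le s$. This bound passes to mixtures, which gives $c_k\ge\int_0^1(1-s)^k\,ds=1/(k+1)$. ⋄

## 7 Additive utilities

We can now prove the main result.

**Theorem 1.** *Fix an integer $k\ge2$ and $\epsilon>0$. With additive utilities, a deterministic polynomial-time algorithm returns a list of allocations such that, for every allocation $A^*$, some listed $A$ satisfies*
$$W(A^*)\le W(A)\le(1+\epsilon)W(A^*)$$
*and*
$$1-\mathrm{Gini}_k(A)\ge(c_k-\epsilon)\,(1-\mathrm{Gini}_k(A^*)).$$

**Proof.** We list an allocation of minimum welfare, which covers the case $W(A^*)=0$.

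For each pair $(T,Q)$ from Lemma 1, put $\delta=\eta T$, and call $(i,j)$ *large* if $u_{ij}>\delta$. For each set $B$ of at most $1/\eta$ large pairs, maximize $W(x)$ over fractional allocations subject to the following constraints:

- $x_{ij}=1$ on $B$, and $x_{ij}=0$ on all other large pairs;
- $W(x)\le T$;
- $\sum_i\sum_\ell\beta_\ell\min(t_\ell,F_i(t_\ell))\ge\|Q\|^k$.

Each $F_i(t_\ell)$ is linear in $x$, so this is a linear program once we add a variable for each minimum. Whenever it is feasible, we apply Lemma 3 to an optimal solution and list all the resulting allocations. For fixed $k$ and $\eta$ this takes polynomial time.

Suppose $W(A^*)>0$. Take a pair $(T,Q)$ that fits $A^*$, and let $B$ be the set of large pairs used by $A^*$. There are at most $1/\eta$ of them, as $W(A^*)\le T$. By (2) and Lemma 2, $A^*$ is feasible. Every outcome $A$ of the rounding therefore satisfies
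$$W(A^*)\le W(A)\le T+2\delta\le(1+2\eta)(1+\eta)W(A^*).$$

Let $Y$ be as in Lemma 4. The last constraint says that $\sum_i\mathbb Eg(Y_i)\ge\|Q\|^k$. By Lemmas 2 and 4, some outcome has $\|N_U\|^k\ge c_k\|Q\|^k$.

By (1), we also have $\delta\le2\eta W(A^*)\le2\eta\|N_{A^*}\|^k$. Lemmas 1 and 3 now give, for this outcome,
$$\|N_A\|\ge\Big(\big(c_k(1-(k+2)\eta)\big)^{1/k}-2(2\eta)^{1/k}\Big)\|N_{A^*}\|.$$
Finally, $1-\mathrm{Gini}_k(A)=\|N_A\|^k/(n^{k-1}W(A))$. Both claims follow once $\eta$ is small enough in terms of $k$ and $\epsilon$. ⋄

Scanning the list gives a $(c_2-\epsilon)$-approximation for three problems:

- maximizing $1-\mathrm{Gini}$;
- maximizing Sen welfare;
- maximizing $1-\mathrm{Gini}$ subject to a lower bound on utilitarian welfare, with no violation of that bound.

In particular, we can approximate the most equal of the welfare-maximizing allocations. The allocation returned is then Pareto efficient.

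The *relaxed Sen welfare* of $x$ is $\|\mathbb EN_Y\|^2/n^2$, with $k=2$ and $Y$ as in Lemma 4. It depends only on $x$, and by (2) it equals the Sen welfare when $x$ is an allocation. No rounding of this relaxation has a better ratio than ours.

**Observation 1.** *The ratio of the maximum Sen welfare to the maximum relaxed Sen welfare can be arbitrarily close to $c_2$.*

**Proof.** For rational $q\in(0,1)$, take a group of $r$ agents and $(1-q)r$ items worth 1 to each of them. Each agent also has a private item worth $q$. All other utilities are zero. Give the private items to their owners and share the others equally. Then $F_i(t)=(1-q)\min(1,t)+\min(q,t)$, so $Y_i=1$. Any disjoint union of such groups thus has relaxed Sen welfare at least 1.

By monotonicity and the transfer principle, the best allocation gives private items to their owners and shared items to distinct members of their group. A random member of a group then has utility distributed as $1+Z_{2q-1}$. Choose the groups so that the mixture of these laws approaches that of $1+V$ from Lemma 5. ⋄

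Aleksandrov *et al.* [2018] also suggest studying the *Hoover index*,
$$\mathrm{Hoover}(A)=1-\frac{1}{W(A)}\sum_i\min\big(u_i(A_i),W(A)/n\big).$$
The same rounding applies to it.

**Theorem 2.** *Fix $\epsilon>0$. With additive utilities, we can compute in polynomial time a list such that, for every allocation $A^*$ of positive welfare, some listed $A$ has $W(A)\ge W(A^*)$ and $1-\mathrm{Hoover}(A)\ge\frac34(1-\mathrm{Hoover}(A^*))-\epsilon$.*

**Proof.** Put $t=T/n$. In the proof of Theorem 1, replace the last constraint by $\sum_i\min(t,F_i(t))\ge\tau$, and try all multiples $\tau$ of $\eta T$ in $[0,T]$.

A narrow variable $\xi$ has variance at most $1/4$, so $\mathbb E\min(\xi,1)=1-\frac12\mathbb E|\xi-1|\ge\frac34$. By (3),
$$\mathbb E\min(U_i,t)\ge\int_0^t\mathbb E\min(\zeta_i(s),1)\,ds\ge\tfrac34\,\mathbb E\min(Y_i,t).$$
For the right $T$, $B$ and $\tau$, some outcome therefore has
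$$\sum_i\min(u_i(A_i),t)\ge\tfrac34\Big(\sum_i\min(u_i(A_i^*),t)-\eta T\Big)-2\delta.$$
Here $2\delta$ accounts for the two exceptional slots in Lemma 3.

As before, $W(A)\ge W(A^*)$, and both lie within $2\eta T$ of $T$. Replacing $t$ by the respective mean utility changes each sum by at most $2\eta T$. The total error in the index is $O(\eta)$. ⋄

## 8 Submodular and subadditive utilities

Beyond additive utilities, we approximate the Sen welfare rather than the equality. A *value query* returns $u_i(B)$. A *demand query* takes item prices $p$ and returns a bundle $B$ maximizing $u_i(B)-p(B)$.

**Theorem 3.** *Fix an integer $k\ge2$ and $\epsilon>0$. With submodular utilities and value queries, a randomized polynomial-time algorithm returns, with high probability, a list such that every allocation $A^*$ has a listed $A$ with*
$$W(A)\ge(1-1/e-\epsilon)\,W(A^*)\qquad\text{and}\qquad\mathrm{Sen}_k(A)\ge\big((1-1/e)^k-\epsilon\big)\,\mathrm{Sen}_k(A^*).$$

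**Proof.** We use the following result of Chekuri, Vondrák and Zenklusen [2010]. Consider a matroid and a constant number of monotone submodular functions, each with a target. If some independent set meets all the targets, a randomized polynomial-time algorithm finds one that meets $1-1/e-\eta$ times each target.

Take the partition matroid on agent–item pairs in which each item is used at most once. For each $(T,Q)$, take the functions $\sum_iu_i(A_i)$ and $\sum_ig(u_i(A_i))$, with targets $T/(1+\eta)$ and $\|Q\|^k$. Both are monotone submodular, as $g$ is concave and nondecreasing. Allocate any leftover items arbitrarily.

If $(T,Q)$ fits $A^*$, then $A^*$ meets both targets. Lemma 2 then gives $\|N_A\|\ge(1-1/e-\eta)\|Q\|$. Lemma 1 and (1) complete the proof for small $\eta$. ⋄

With subadditive utilities there is a further difficulty: we can ask demand queries for $u_i$, but not for $g\circ u_i$.

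**Theorem 4.** *Fix an integer $k\ge2$ and $\epsilon>0$. With subadditive utilities and both value and demand queries, a randomized polynomial-time algorithm returns an allocation whose expected $\mathrm{Sen}_k$ is at least $4^{-k}-\epsilon$ times the maximum.*

**Proof.** We run the following procedure for every $(T,Q)$, discard failed runs, and return the best allocation. Consider a pair that fits an optimal $A^*$, which we may assume has positive welfare. Each $f_i=g\circ u_i$ is monotone and subadditive.

We claim that, given $i$ and prices $p\ge0$, we can list polynomially many bundles such that every bundle $B$ has a listed $S$ with
$$f_i(S)-p(S)\ge\frac{f_i(B)}{2(1+\eta)}-(1+\eta)p(B).\tag{4}$$
The set of items of price zero covers the cases $p(B)=0$ and $u_i(B)=0$. Otherwise, guess powers $t$ and $b$ of $1+\eta$ with $t\le u_i(B)\le(1+\eta)t$ and $p(B)\le b\le(1+\eta)p(B)$. It suffices to find $S$ with $f_i(S)-p(S)\ge g(t)/2-b$.

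Put $\lambda=t/(2b)$. Let $D$ be a demanded bundle at prices $\lambda p$, with prohibitive prices on the items that have $p_j>b$. Then $u_i(D)\ge u_i(B)-\lambda p(B)\ge t/2$. If $p(D)\le b$, take $S=D$.

Otherwise, order $D$ arbitrarily. Two consecutive prefixes satisfy $p(S_1)\le b<p(S_2)\le2b$. Subadditivity and the optimality of $D$ give, for every $S\subseteq D$,
$$u_i(S)\ge u_i(D)-u_i(D\setminus S)\ge\lambda p(S).$$
By concavity, both prefixes have $f_i(S)\ge g(t)p(S)/(2b)$. Mix them so that the mean price is $b$. The mean of $f_i(S)-p(S)$ is then at least $g(t)/2-b$, so one of them proves the claim.

Now let $\Gamma=\|Q\|^k/(2(1+\eta)^3)$, and consider this system in variables $p,w\ge0$:
$$\sum_jp_j+\sum_iw_i\le\Gamma,\qquad w_i+p(S)\ge f_i(S)\quad\text{for all }i,S.$$
Suppose a point satisfies the first constraint and those of all bundles listed for its prices. Summing (4) over $B=A_i^*$ and using Lemma 2 gives $(1+\eta)\Gamma\ge\|Q\|^k/(2(1+\eta))$, which is false. So we can always find a violated constraint. The ellipsoid method then produces an infeasible subsystem of polynomial size.

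By duality, we obtain weights $x_{iS}\ge0$ with $\sum_{i,S}x_{iS}f_i(S)\ge\Gamma$, in which each agent and each item has total weight at most 1. For monotone subadditive functions, the rounding of Feige [2009] turns such weights into an allocation of expected value at least $(1/2-\eta)\Gamma$.

Lemma 2 and Jensen's inequality give $\mathbb E\|N_A\|^k\ge(1/4-O(\eta))^k\|Q\|^k$. Lemma 1 and (1) finish the proof. ⋄

## 9 Computational complexity

We finally show that some constant loss is unavoidable.

**Theorem 5.** *There is $\epsilon_0>0$ such that, with additive utilities and all $u_{ij}\in\{0,1,2\}$, it is NP-hard to distinguish instances having an allocation of Gini index 0 from instances in which every allocation has index at least $\epsilon_0$. Approximating the Sen welfare within a ratio above $1-\epsilon_0$ is also NP-hard.*

**Proof.** Consider three-dimensional matching on three sets of $q$ elements each, where every element lies in between 1 and $b$ triples. For some constants $b$ and $\gamma_0\in(0,1)$, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings have size at most $(1-\gamma_0)q$ [Petrank, 1994].

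Create three agents for each triple, so that $3q\le n\le3bq$. The elements of the second and third sets are items. For each element $e$ of the first set, add one fewer $e$-*tokens* than there are agents whose triple contains $e$. An agent with triple $(e,e',e'')$ values $e'$ and $e''$ at 1, each $e$-token at 2, and everything else at 0.

The mean utility is always at most 2. A perfect matching yields an allocation in which everyone has utility exactly 2.

Consider any allocation in the other case, and put $\gamma=\gamma_0/(3b)$. For each $e$, choose one of its agents who has no $e$-token. The chosen agents with utility 2 form a matching. Hence at least $\gamma_0q\ge\gamma n$ agents have utility at most 1. Also, at most $2q\le2n/3$ agents have utility exactly 1.

If more than $2n/3$ agents have utility 0, the Gini index is at least $2/3$. Otherwise, no utility value is shared by more than $(1-\gamma)n$ agents. Two random agents then differ by at least 1 with probability at least $\gamma$, so the index is at least $\gamma/4$. Either way, the Sen welfare is at most $2(1-\gamma/4)$. Take $\epsilon_0=\gamma/4$. ⋄

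With submodular utilities, utilitarian welfare can be approximated within any ratio below $1-1/e$. Accounting for inequality makes the problem strictly harder.

**Theorem 6.** *There is $\epsilon_1>0$ such that, with submodular utilities, approximating the Sen welfare within a ratio above $1-1/e-\epsilon_1$ is NP-hard.*

**Proof.** For any $\eta>0$, let $\alpha=1-1/e+\eta$. The reduction of Khot *et al.* [2008] shows that it is NP-hard to distinguish submodular instances where every agent can simultaneously receive utility 1 from those where the mean utility is always at most $\alpha$. Garg *et al.* [2020] use it in this form.

Apply both this reduction and that of Theorem 5 to the same formula, and halve the utilities in the latter. Take a disjoint union of copies of the two instances, so that a fraction $p=\gamma/16$ of the agents comes from the latter. If the formula is satisfiable, Sen welfare 1 is achievable.

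Otherwise, fix any allocation and draw two agents. If both come from the first part, the expected minimum utility is at most $\alpha$. If both come from the second, it is at most 1.

Suppose one comes from each part. The second has utility at most $1/2$ with probability at least $\gamma$, independently of the first. The expected minimum is then at most $\alpha-\gamma(\alpha-\frac12)\le\alpha-\gamma/8$. Altogether,
$$\mathrm{Sen}\le\alpha-2p(1-p)\gamma/8+p^2\le\alpha-p^2.$$
Take $\eta=\epsilon_1=p^2/2$. ⋄

## 10 Related work

Endriss [2013] studied the complexity of reducing inequality and gave integer programs for the Gini and Hoover indices. Schneckenburger *et al.* [2017] studied the Atkinson index. Aleksandrov *et al.* [2018] showed that minimizing the Gini index alone has an unbounded price in welfare. Theorem 1 lets the planner set the welfare first.

Sen welfare is an ordered weighted average. Lesca and Perny [2010] and Heinen *et al.* [2015] study such objectives in fair division. The guarantee of Nguyen and Weng [2018] is $1/(n+1)$ in the worst case for the Gini weights. Lesca *et al.* [2019] and Hastings *et al.* [2025] treat assignments of one item to each agent.

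Chakrabarty and Swamy [2019] minimize ordered norms of machine loads within a factor $2+\epsilon$. This covers $W\cdot(1+\mathrm{Gini})$, but gives no bound on $1-\mathrm{Gini}$. Lemma 1 follows their way of enumerating monotone thresholds.

Several other tools come from earlier work. Feng and Li [2024] applied Shmoys–Tardos rounding to Nash welfare. Our $h_i$ and the law of $Y_i$ are the water level and water-filled histogram of Feng, Hu and Li [2026]. The constant $3/4$ in Theorem 2 is familiar from budgeted allocation [Chakrabarty and Goel, 2010]. Lemma 3 randomizes the cycle patching of Berger *et al.* [2011] so as to preserve the law of every slot. The demand queries in Theorem 4 follow Badanidiyuru *et al.* [2012], and the tokens in Theorem 5 follow Lenstra *et al.* [1990].

The logarithm of Nash welfare is a sum over agents, so its rounding can be analysed one agent at a time. The Gini index compares different agents. Lemma 2, the layers in Lemma 4 and the extremal problem in Lemma 5 deal with these comparisons.

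## 11 Conclusions

With additive utilities, we can match the welfare of any allocation while keeping 73% of its equality, in polynomial time. Constant ratios for Sen welfare persist with submodular utilities and, given demand queries, with subadditive utilities.

We have not determined the best polynomial-time ratios. Observation 1 shows that improving $c_2$ needs a stronger relaxation. The exponents in our running times grow with $k$ and $1/\epsilon$, so faster algorithms would be needed in practice. It would also be interesting to obtain similar trade-offs for the subjective Gini and envy indices of Aleksandrov *et al.* [2018].
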